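# Linear Memory Suffices to Learn Linear MDPs: Finite Sample Analysis for a Matrix-Free Natural Actor-Critic Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for natural actor-critic (NAC) methods with $d$ features come in two forms. Either the samples are assumed to cover the feature space, or the algorithm explores and keeps a $d\times d$ matrix to record where it has been. We show that neither the assumption nor the matrix is needed. We give a NAC algorithm that stores a constant number of vectors in $\mathbb R^d$ and uses each sample once. In every discounted linear Markov decision process, it finds an $\epsilon$-optimal policy from $\tilde O(\mathrm{poly}(d,\frac1{1-\gamma})\,\epsilon^{-2})$ interactions. Up to logarithms, the memory and the dependence on $\epsilon$ are both optimal. To our knowledge, no algorithm with polynomial sample complexity and memory subquadratic in $d$ was known for this problem. The main step is to compress the whole exploration history into one log-linear policy by behavior cloning. We also show that every inexact scale-free approximation of the natural gradient, such as a diagonal Fisher matrix, loses global convergence.

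## 1 Introduction

Natural actor-critic methods precondition the policy gradient by the inverse Fisher information matrix (Kakade, 2001). Their appeal in practice is that they learn incrementally, with one cheap update per sample. The paper *Finite Sample Analysis for Single-Loop Single-Timescale Natural Actor-Critic Algorithm*, cited below as SNAC, seeks a global guarantee for such a method. It maintains a running estimate of the Fisher matrix and states an $O(\epsilon^{-4})$ sample complexity.

That approach has two costs. The running estimate has $d^2$ entries, although the policy has only $d$ parameters. The guarantee also relies on coverage: every policy must excite every feature direction, and the bound involves a density ratio with respect to the optimal policy. Such constants can be exponentially large even in a tabular chain.

Each cost has been removed separately. Under coverage, a stochastic gradient critic computes the natural gradient without a matrix. Without coverage, optimistic algorithms use a feature covariance matrix to find unexplored directions. Removing both is harder. The learner may need $d$ different policies to reach $d$ different directions. Storing those policies, their data, or their covariance takes order $d^2$ numbers. In other learning problems, such as parity learning, subquadratic memory forces exponentially many samples (Raz, 2016). We ask whether exploration with linear features has a similar barrier, and show that it does not.

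### 1.1 Contribution

- We give a NAC algorithm that learns any linear MDP with $O(d)$ stored numbers and $\tilde O(\mathrm{poly}(d,\frac1{1-\gamma})\,\epsilon^{-2})$ interactions (Theorem 1). It needs no mixing, coverage or eigenvalue assumption, and no generative model. Logarithmically many bits per stored number suffice (Theorem 3).

- We replace the exploration matrix by two vectors. One parameterizes a single policy that visits states like the mixture of all previous exploration policies. The other is the output of the critic trained on pure noise, and it detects what this policy fails to cover.

- We prove that approximating the Fisher matrix cannot give such a guarantee (Theorem 2). Among scale-free update rules, only the exact natural gradient direction can converge globally on all linear MDPs.

Our algorithm has nested loops, unlike that of SNAC. Its polynomial factor, $d^9(1-\gamma)^{-18}$, is much larger than what is achievable with unrestricted memory.

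## 2 Related Work

Under coverage assumptions, Xu et al. (2020) analyzed NAC with an estimated Fisher matrix. Agarwal et al. (2021) and Yuan et al. (2023) used stochastic gradient critics, which need linear memory. Hamza & Chen (2026) obtained the $\epsilon^{-2}$ rate for a single-loop actor-critic.

Without coverage, Jin et al. (2020) gave an efficient algorithm for linear MDPs, and Wagenmaker et al. (2022) attained the optimal $d^2$ dependence of the sample size. Policy optimization methods include those of Agarwal et al. (2020), Liu et al. (2023) and Sherman et al. (2024). The closest work on memory is Zanette & Wainwright (2022), which avoids storing the data but keeps covariance matrices and a list of policies. Lower bounds for memory-limited algorithms are known for linear regression (Sharan et al., 2019) and feasibility problems (Blanchard, 2024; Yu & Blanchard, 2026).

| setting | paper | stored numbers | dependence on $\epsilon$ |
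|---|---|---|---|
| coverage assumed | Xu et al. (2020) | order $d^2$ | $\tilde O(\epsilon^{-3})$ |
| | SNAC | order $d^2$ | $O(\epsilon^{-4})$ |
| | Yuan et al. (2023) | $O(d)$ | $\tilde O(\epsilon^{-2})$ |
| linear MDP, no coverage | Jin et al. (2020) | at least $d^2$ | $\tilde O(\epsilon^{-2})$ |
| | Zanette & Wainwright (2022) | at least $d^2$ | $\tilde O(\epsilon^{-2})$ |
| | Sherman et al. (2024) | at least $d^2$ | $\tilde O(\epsilon^{-2})$ |
| | **this work** | $O(d)$ | $\tilde O(\epsilon^{-2})$ |

Table 1: Memory and sample complexity of related methods. The three earlier results without coverage are for finite horizons.

We build on several known ideas.

- Growing a mixture of exploration policies follows Agarwal et al. (2020).
- Imitation by feature matching goes back to Abbeel & Ng (2004). Moulin et al. (2025a) showed that matching features on the expert's states suffices to match the expert's value. Lemma 5 applies this observation to all state rewards at once.
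- Training on noise to measure uncertainty follows Osband et al. (2018) and Burda et al. (2019). Ciosek et al. (2020) observed that such estimates are conservative.
- Our exploration task is a soft form of R-max (Brafman & Tennenholtz, 2002; Moulin et al., 2025b).
- The actor's large adaptive steps are in the style of Khodadadian et al. (2021).

Regarding Theorem 2, Mei et al. (2023) studied when ordinary policy gradient converges with linear features, and Huo et al. (2026) proposed a rank-one Fisher approximation.

## 3 Preliminaries

Consider an MDP with a finite state space of arbitrary size, $A\ge2$ actions, transition kernel $P$, rewards $r(s,a)\in[0,1]$, initial distribution $\rho$ and discount $\gamma$. Put $H=1/(1-\gamma)$. The learner can act in the current state or restart from $\rho$. It can evaluate the features $\phi(s,a)\in\mathbb R^d$ of the current state.

We use log-linear policies $\pi_\theta(a|s)\propto\exp(\theta^T\phi(s,a))$. Let $V(\theta)$ be the expected discounted return from $\rho$, and let $V^*$ be the optimum over all policies. The occupancy measures of a policy $\pi$ are

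$$\nu_\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s),\qquad q_\pi(s,a)=\nu_\pi(s)\pi(a|s).$$

We abbreviate them as $\nu_\theta,q_\theta$ when $\pi=\pi_\theta$. They are sampled by restarting and running $\pi$ for a geometric number of steps. We write $\nu(f)=\sum_s\nu(s)f(s)$ and $\|x\|_M^2=x^TMx$.

If $Q^{\pi_\theta}=\phi^Tw$, then $\nabla V(\theta)=HF(\theta)w$, where $F(\theta)$ is the Fisher matrix under $q_\theta$. The critic's weight vector is therefore a natural gradient direction.

**Tasks.** The actor optimizes tasks, each given by a pair $(c,b)$. The *reward task* is $(r,0)$. An *exploration task* is $(0,b)$, where $b(s)\in[0,1]$.

A *rollout* of $\pi$ from $(s,a)$ plays $a$ and returns $c(s,a)$ with probability $1-\gamma$. Otherwise it returns $1$ with probability $b(s')$, where $s'$ is the next state. If it has still not returned, it draws $a'\sim\pi(\cdot|s')$ and repeats from $(s',a')$. Its mean $C^\pi(s,a)\in[0,1]$ satisfies

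$$C^\pi=(1-\gamma)c+\gamma PW^\pi,\qquad W^\pi(s)=b(s)+(1-b(s))\sum_a\pi(a|s)C^\pi(s,a).\tag{1}$$

Let $W^*=\max_\pi W^\pi$. For the reward task, $H\rho(W^{\pi_\theta})=V(\theta)$.

**Parameters.** The algorithm has one input $n=2^\ell$. We set

$$N=20d\ell,\qquad K=\lceil H\ell\rceil,\qquad Z_0=280K,\qquad \chi=320\sqrt d\,(d+1)HZ_0^2 .$$

At any visited state $s$, Lemma 7 computes a list $\mathcal D(s)$ of $2d$ actions such that, for all $v\in\mathbb R^d$,

$$\max_a\,(v^T\phi(s,a))^2\le 6d\Big(\mathbb E_{a\sim\mathrm{Unif}(\mathcal D(s))}(v^T\phi(s,a))^2+\|v\|^2/n\Big).\tag{2}$$

The policy $\pi_\eta$ that collects the critic's data is called the *cover*.

---

**Algorithm 1** Matrix-free natural actor-critic

1. Set $\eta_1=0$ and draw $J$ uniformly from $\{1,\dots,N\}$.
2. For $i=1,\dots,J-1$:
   - Probe update: $u_i=\mathrm{Fit}(\eta_i,\omega_0)$, with $\omega_0\sim\mathcal N(0,I)$ and independent $\mathcal N(0,1)$ labels.
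   - Define $h_i(s)=\max_a|u_i^T\phi(s,a)|$ and $b_i=\min\{1,\chi h_i\}$.
   - Exploration: $\pi_i=\mathrm{NAC}(\eta_i,(0,b_i))$.
   - Cover update: $\eta_{i+1}=\mathrm{Clone}\big(\frac{i-1}{i}q_{\eta_i}+\frac1i q_{\pi_i}\big)$.
3. Return $\pi_{\hat\theta}=\mathrm{NAC}(\eta_J,(r,0))$.

**Fit**$(\eta,\omega_0)$. For $t=1,\dots,n$, draw $s\sim\nu_\eta$ and $a\sim\mathrm{Unif}(\mathcal D(s))$. Set $x_t=\phi(s,a)$, obtain a label $y_t$, and update
$$\omega_t=\omega_{t-1}+(y_t-x_t^T\omega_{t-1})x_t .$$
Return $\frac1n\sum_{t=0}^{n-1}\omega_t$.

**NAC**$(\eta,\text{task})$. Start from $\theta_0=0$. For $k=0,\dots,K-1$, compute $\bar\omega_k=\mathrm{Fit}(\eta,0)$, labeling each $(s,a)$ by a rollout of $\pi_{\theta_k}$. Then update
$$\theta_{k+1}=\theta_k+\beta_k\bar\omega_k,\qquad \beta_k=nKH\,(\log A+2\|\theta_k\|).$$
Return $\pi_{\theta_K}$.

**Clone**$(q)$. Start from $m=0$. For $k=0,\dots,\ell$:
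- Set $\lambda_k=2^k/n$ and $x=m$.
- For $t=1,\dots,n$, draw $(s,a)\sim q$ and update $x\leftarrow x-\frac1t\big(x-m-\lambda_k^{-1}\nabla_x\log\pi_x(a|s)\big)$.
- Set $m\leftarrow(m+x)/2$.

Return the last $x$.

---

**Remark 1.** *Old iterates are overwritten. Between interactions, the algorithm keeps some counters and six vectors: the cover, the actor, the probe, the current stochastic gradient iterate, its running sum (or the center $m$), and one feature vector.*

**Remark 2.** *If $A\le d^2H^2$, one may take $\mathcal D(s)$ to be all actions. Then (2) holds with $A$ in place of $6d$, which leaves the bound (6) below unchanged. Each interaction then costs $O(dA)$ operations.*

## 4 Main Results

### 4.1 Assumptions

**Assumption 1** (Linear MDP). *We have $\|\phi(s,a)\|\le1$, $r(s,a)=\phi(s,a)^Tw_r$ and $P(s'|s,a)=\phi(s,a)^T\mu(s')$, for unknown $w_r$ and $\mu$. Moreover $\|w_r\|\le\sqrt d$, and $\|\sum_{s'}\mu(s')f(s')\|\le\sqrt d\,\|f\|_\infty$ for every $f$.*

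This is the discounted version of the model of Jin et al. (2020), and it is our only assumption. It includes every tabular MDP. By (1), both kinds of task satisfy $C^\pi=\phi^Tw$ for some $w$ with $\|w\|\le\sqrt d$.

### 4.2 Finite-time convergence

**Theorem 1.** *Suppose Assumption 1 holds and $n=2^\ell>N$. Algorithm 1 stores $O(d)$ real numbers and action labels, including its workspace. In expectation it makes $O(dH^2\ell^2n)$ interactions and $\mathrm{poly}(d,H,A,n)$ arithmetic operations. With probability at least $0.7$,*

$$V^*-V(\hat\theta)\le O\!\left(\frac{d^4H^8\ell^6\log(2A)}{\sqrt n}\right).$$

*All implied constants are absolute. In particular, $\tilde O(d^9H^{18}\epsilon^{-2})$ interactions suffice for an $\epsilon$-optimal policy.*

To raise the success probability to $1-\delta$, repeat the algorithm $O(\log(1/\delta))$ times, evaluate each output by rollouts, and keep the best so far. This needs one more vector. The exploration rounds never read a reward, so the same $\eta_J$ can be used for any reward satisfying Assumption 1.

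The rate $\epsilon^{-2}$ is already necessary for choosing between two actions with unknown transition probabilities. Linear memory is also necessary. Take $d/2$ uniformly visited states, each with two actions of which one pays $1$. Any $H/10$-optimal policy identifies at least $80\%$ of the paying actions, so describing it takes $\Omega(d)$ bits.

A more direct way to save memory would be to keep the update of SNAC and approximate its Fisher matrix. A *rule* $D$ maps a positive definite $F\in\mathbb R^{p\times p}$ and a nonzero $g\in\mathbb R^p$ to a direction. Call it *scale-free* if $D(\alpha F,\alpha'g)$ is a positive multiple of $D(F,g)$ for all $\alpha,\alpha'>0$. Consider the noise-free iteration

$$F_t=(1-\zeta_t)F_{t-1}+\zeta_tF(\theta_t),\qquad \theta_{t+1}=\theta_t+\beta_tD(F_t,\nabla V(\theta_t)),\tag{3}$$

started from $\theta_1=0$ and $F_0=F(0)$.

**Theorem 2.** *Let $p\ge2$ and let $D$ be scale-free. Suppose that, for at least one pair $(F,g)$, the direction $D(F,g)$ is not a positive multiple of $F^{-1}g$. Then there are $\Delta>0$ and a linear MDP with two actions, at most $4p$ states and $p$ policy parameters, on which (3) satisfies*

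$$V^*-V(\theta_t)\ge\Delta\quad\text{for all } t \text{ and all step sizes }\beta_t\ge0,\ \zeta_t\in[0,1].$$

*On the same MDP, exact natural policy gradient converges to $V^*$ whenever $\sum_t\beta_t=\infty$.*

Theorem 2 covers diagonal and block-diagonal approximations, low-rank approximations with damping proportional to $\operatorname{tr}F$, and conjugate gradient stopped before $p$ steps. It makes no claim about fixed absolute damping or noisy updates.

## 5 Proof Sketch

This section states the lemmas behind Theorem 1. Appendix A contains complete proofs.

Fix a cover $\eta$. Let $\Lambda=\mathbb E[x_tx_t^T]$ be the second moment of the features drawn by Fit, and define

$$M=I+n\Lambda,\qquad \sigma(s)=\min\Big\{1,\sqrt d\max_a\|\phi(s,a)\|_{M^{-1}}\Big\},\qquad U=\max_\pi\nu_\pi(\sigma).$$

Thus $U$ is the largest average uncertainty that any policy can encounter. These objects appear only in the analysis.

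### 5.1 Analysis of critic update

The first lemma is a version of the bound of Bach & Moulines (2013). It requires no lower bound on $\Lambda$.

**Lemma 1** (Critic error). *Suppose the pairs $(x_t,y_t)$ are i.i.d. and independent of $\omega_0$, with $\mathbb E[y_t|x_t]=x_t^Tw$ and $\mathrm{Var}(y_t|x_t)\le1$. If $\mathbb E\|\omega_0-w\|^2\le d$, the output $\bar\omega$ of Fit satisfies $\mathbb E\|\bar\omega-w\|_M^2\le40d$.*

The probe is small on average under the cover, but it is unlikely to be small at an uncertain state.

**Lemma 2** (Probe). *Let $u$ be the probe and $h(s)=\max_a|u^T\phi(s,a)|$. For every state $s$ and every $\tau>0$,*

$$\mathbb P\big(\sqrt d\,h(s)<\tau\sigma(s)\big)\le\tau,\qquad \mathbb E\,h(s)\le\sqrt{2\log 2A},\qquad \mathbb E\,\nu_\eta(h)\le\frac{16d}{\sqrt n}.$$

### 5.2 Analysis of actor update

For a task $(c,b)$, define

$$P_\pi(s,s')=\gamma(1-b(s))\sum_a\pi(a|s)P(s'|s,a),\qquad \mathcal E=\max_\pi\,(I-P_\pi)^{-1}[(1-b)\sigma].$$

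The function $\mathcal E$ is an optimal value function, so one stationary policy attains the maximum at all states.

**Lemma 3** (Actor error). *For either kind of task, the output $\pi$ of NAC satisfies*

$$\rho(W^*)-\rho(W^\pi)\le 2/n+Z_0\,\rho(\mathcal E)$$

*with probability at least $0.95$.*

For the reward task, $\rho(\mathcal E)=HU$, so it suffices to find a cover with small $U$. For an exploration task, the error is small compared with the value being maximized. This gives the next lemma.

**Lemma 4** (Exploration). *With probability at least $0.9$, the probe and the exploration policy $\pi$ of one round satisfy*

$$U\le3H\chi\,\nu_\pi(h)+6/n .$$

### 5.3 Analysis of cover update

A mixture of log-linear policies is generally far from log-linear. Nevertheless, a log-linear policy fitted to it by maximum likelihood visits states with nearly the same probabilities.

**Lemma 5** (Cloning preserves occupancy). *Let $q$ be a mixture of state-action occupancy measures, with state marginal $\nu$. Let $L(x)=-\mathbb E_q\log\pi_x(a|s)$. For every $x\in\mathbb R^d$,*

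$$\|\nu_x-\nu\|_1\le\sqrt d\,H\,\|\nabla L(x)\| .$$

The loss $L$ may stay large, since only its gradient matters. Clone makes that gradient small by the recursive regularization of Allen-Zhu (2018).

**Lemma 6.** *The output $x$ of* Clone$(q)$ *satisfies $\mathbb E\|\nabla L(x)\|\le(\sqrt{2\log A}+12\ell+4)/\sqrt n$.*

### 5.4 Combining the rounds

If $U$ is large in round $i$, then $h_i$ is large under $\pi_i$ by Lemma 4. It is small under all earlier policies by Lemmas 2, 5 and 6. A determinant argument shows that this can happen in only $O(d\ell)$ rounds.

The usual potential, the determinant of the feature covariance, would require cloning errors of order $\epsilon^2$. We build the potential from first moments instead. It tolerates errors of order $\epsilon/\mathrm{poly}(d,H)$, up to logarithms, and this preserves the $\epsilon^{-2}$ rate.

## 6 Conclusion

Linear MDPs can be explored and solved at the $\epsilon^{-2}$ rate with memory proportional to the size of one policy. The critic supplies the natural gradient, a probe trained on noise supplies the uncertainty, and one cloned policy records the exploration history.

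**Future Work** We have not optimized the powers of $d$ and $H$. We do not know whether linear memory allows their minimax values. It also remains open whether the same guarantee holds for a single-loop algorithm with proportional step sizes, as studied in SNAC.

# A Proof of Main Results

## A.1 Two geometric lemmas

The first lemma uses the exchange method of Fedorov (1972). The second uses a barycentric spanner (Awerbuch & Kleinberg, 2004).

**Lemma 7.** *A list $\mathcal D(s)$ satisfying (2) can be computed deterministically in polynomial time with $O(d)$ numbers and action labels.*

*Proof.* Write $\phi_a=\phi(s,a)$. Start with $2d$ copies of a fixed action, and let $G=\frac{2d}nI+\sum_{a\in\mathcal D}\phi_a\phi_a^T$. While some action has $\|\phi_a\|^2_{G^{-1}}>3$, add it to the list. Then delete the entry with the smallest $\|\phi_a\|^2_{G^{-1}}$, computed with the enlarged $G$.

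The addition multiplies $\det G$ by more than $4$. The $2d+1$ values $\|\phi_a\|^2_{G^{-1}}$ sum to at most $d$, so the deletion multiplies $\det G$ by more than $1/2$. Since $(2d/n)^d\le\det G\le(2d/n+2)^d$ between exchanges, there are at most $d\log_2(1+n)$ exchanges.

At termination, $(v^T\phi_a)^2\le3v^TGv$ for all $a$, which is (2). The matrix $G$ is never stored. Products $Gv$ are computed from the list, and conjugate gradient solves each linear system in $d$ steps using $O(d)$ numbers. $\square$

**Lemma 8.** *There are at most $d+1$ policies $\pi^{(j)}$ such that $\nu_\pi(s)\le\sum_j\nu_{\pi^{(j)}}(s)$ for all stationary $\pi$ and all $s$.*

*Proof.* Every occupancy measure satisfies

$$\nu_\pi=(1-\gamma)\rho+\gamma\sum_{s,a}q_\pi(s,a)P(\cdot|s,a).\tag{4}$$

It therefore lies in the span of $\rho$ and the $d$ coordinates of $\mu$. The set of occupancy measures is compact. Choose from it a basis of its span with maximal volume. By Cramer's rule, every $\nu_\pi$ has coefficients in $[-1,1]$ in this basis. The basis elements are nonnegative, which gives the claim. $\square$

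## A.2 Analysis of critic update

**Proof of Lemma 1** Put $e_t=\omega_t-w$ and $\xi_t=y_t-x_t^Tw$. Split $e_t=e_t'+e_t''$, where $e_0'=e_0$, $e_0''=0$ and

$$e'_t=(I-x_tx_t^T)e'_{t-1},\qquad e''_t=(I-x_tx_t^T)e''_{t-1}+\xi_tx_t .$$

For $\|x\|\le1$ we have

$$(I-xx^T)^2+xx^T\preceq I .\tag{5}$$

Hence $\|e_t'\|^2+(x_t^Te'_{t-1})^2\le\|e'_{t-1}\|^2$, and so $\sum_t(x_t^Te'_{t-1})^2\le\|e_0\|^2$.

Condition on $\omega_0$ and all the $x_t$. The $\xi_t$ are then independent and centered, with variance at most $1$. By (5) and induction, $e_t''$ is centered with covariance at most $I$. Two consequences follow. First, $\mathbb E\|e_t\|^2\le2d$. Second, the conditional second moment of $\xi_t-x_t^Te_{t-1}$ is at most $2+(x_t^Te'_{t-1})^2$.

Now write

$$e_t-e_{t-1}=(\xi_t-x_t^Te_{t-1})x_t=-\Lambda e_{t-1}+\psi_t ,$$

where the $\psi_t$ are martingale differences in the natural filtration. Using $M\succeq I$,

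$$\mathbb E\Big\|\sum_t\psi_t\Big\|^2_{M^{-1}}\le\sum_t\mathbb E\Big[\|x_t\|^2_{M^{-1}}\big(2+(x_t^Te'_{t-1})^2\big)\Big]\le2\operatorname{tr}(n\Lambda M^{-1})+\mathbb E\|e_0\|^2\le3d .$$

Let $\bar e=\bar\omega-w$. Summing the increments gives $M\bar e=\bar e+e_0-e_n+\sum_t\psi_t$. Since $\|\bar e\|_M=\|M\bar e\|_{M^{-1}}$, Minkowski's inequality yields

$$(\mathbb E\|\bar e\|_M^2)^{1/2}\le3\sqrt{2d}+\sqrt{3d}\le\sqrt{40d}.\qquad\square$$

**Proof of Lemma 2** Condition on the matrix $X$ with rows $x_t^T$. The output of Fit is a linear function $B\binom{\omega_0}{y}$ of the initial point and the labels. Thus $u\sim\mathcal N(0,\Gamma)$ with $\Gamma=BB^T$. By (5), every iterate has covariance at most $I$. The same holds for their average, so $\Gamma\preceq I$. The standard bound on a maximum of Gaussians gives the second claim.

If $\omega_0=w$ and $y=Xw$, the iterates never move. Hence $BR=I$ for $R=\binom IX$. Put $\hat M=R^TR=I+X^TX$. Because $R\hat M^{-1}R^T$ is an orthogonal projection,

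$$\Gamma\succeq BR\hat M^{-1}R^TB^T=\hat M^{-1}.$$

Fix $x\neq0$. Cauchy–Schwarz gives $\|x\|_{M^{-1}}^2\le\|x\|_{\hat M^{-1}}\|M^{-1}x\|_{\hat M}$. A standard Gaussian lies in $[-t,t]$ with probability at most $t$. Therefore

$$\mathbb P\big(|u^Tx|<\tau\|x\|_{M^{-1}}\big)\le\tau\,\mathbb E\frac{\|x\|_{M^{-1}}}{\|x\|_{\hat M^{-1}}}\le\tau\,\frac{\mathbb E\|M^{-1}x\|_{\hat M}}{\|x\|_{M^{-1}}}\le\tau .$$

The last step uses Jensen's inequality and $\mathbb E\hat M=M$. Take $x=\phi(s,a)$ for the action maximizing $\|\phi(s,a)\|_{M^{-1}}$. This proves the first claim, which is trivial if $\sigma(s)=0$.

Finally, (2) gives $\nu_\eta(h^2)\le6d\|u\|_M^2/n$. Lemma 1 with $w=0$ bounds its expectation by $240d^2/n$. The third claim follows by Jensen's inequality. $\square$

## A.3 Analysis of actor update

**Proof of Lemma 3** Let $W_k$ and $C_k=\phi^Tw_k$ be the functions in (1) for $\pi_{\theta_k}$. Put $\iota=1/(nKH)$ and

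$$z_k=1+2\|\bar\omega_k-w_k\|_M/\sqrt d .$$

By Lemma 1, $\mathbb Ez_k\le1+2\sqrt{40}<14$. Markov's inequality gives $\sum_kz_k\le Z_0$ with probability at least $0.95$.

Under a softmax distribution, the mean logit is within $\log A$ of the largest logit. Since $|\theta_k^T\phi|\le\|\theta_k\|$, the choice of $\beta_k$ implies

$$\sum_a\pi_{\theta_{k+1}}(a|s)\,\bar\omega_k^T\phi(s,a)\ge\max_a\bar\omega_k^T\phi(s,a)-\iota .$$

It follows that

$$\sum_a\pi_{\theta_{k+1}}(a|s)\,C_k(s,a)\ge\max_aC_k(s,a)-\iota-z_k\sigma(s).$$

When $\sigma(s)<1$, this is Cauchy–Schwarz in the $M$-norm. When $\sigma(s)=1$, it holds because $C_k\in[0,1]$ and $z_k\ge1$.

Let $T_\pi$ be the Bellman operator of (1), whose linear part is $P_\pi$, and let $T=\max_\pi T_\pi$. Write $\pi'=\pi_{\theta_{k+1}}$. The last display gives $T_{\pi'}W_k\ge TW_k-\iota-z_k(1-b)\sigma$. Since $TW_k\ge W_k$,

$$W_{k+1}-W_k=(I-P_{\pi'})^{-1}(T_{\pi'}W_k-W_k)\ge(TW_k-W_k)-H\iota-z_k\mathcal E .$$

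For an optimal policy $\pi^*$ of the task, we obtain

$$W^*-W_{k+1}\le P_{\pi^*}(W^*-W_k)+H\iota+z_k\mathcal E .$$

The function $\mathcal E$ is the optimal value of a nonnegative reward, so $P_{\pi^*}\mathcal E\le\mathcal E$. Iterating gives

$$W^*-W_K\le\gamma^K+KH\iota+\Big(\sum_kz_k\Big)\mathcal E .$$

The first two terms are each at most $1/n$. $\square$

**Proof of Lemma 4** Put $\tau=1/(80(d+1)HZ_0)$, so that $\chi\tau=4\sqrt dZ_0$. Let

$$\mathcal B=\{s:\sqrt d\,h(s)<\tau\sigma(s)\},\qquad U_{\mathcal B}=\max_\pi\nu_\pi(\sigma1_{\mathcal B}).$$

Thus $\mathcal B$ is the set where the probe underestimates the uncertainty. Lemma 8 gives $U_{\mathcal B}\le\sum_j\nu_{\pi^{(j)}}(\sigma1_{\mathcal B})$, and the policies $\pi^{(j)}$ do not depend on the probe. By Lemma 2, $\mathbb EU_{\mathcal B}\le(d+1)\tau U$. So with probability at least $0.95$,

$$U_{\mathcal B}\le\frac U{4HZ_0}.$$

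Assume this event and the event of Lemma 3, the latter applied conditionally on the probe. Together they have probability at least $0.9$.

For an exploration task, $W^\pi=(I-P_\pi)^{-1}b$, and every policy satisfies

$$\nu_\pi(b)\le\rho(W^\pi)\le H\nu_\pi(b).$$

To see this, run $\pi$ up to an independent time that is at least $t$ with probability $\gamma^t$. Toss a coin of bias $b(s_t)$ at each visited state. Then $\rho(W^\pi)$ is the probability of at least one success. The left side is the probability that the last coin succeeds, and the right side is the expected number of successes.

Outside $\mathcal B$ we have $\chi h\ge4Z_0\sigma$. Hence $b\ge\sigma$ and $(1-b)\sigma\le b/(4Z_0)$ there. These two inequalities give

$$\rho(W^*)\ge U-U_{\mathcal B}\ge\tfrac89U,\qquad \rho(\mathcal E)\le\frac{\rho(W^*)}{4Z_0}+HU_{\mathcal B}\le\frac{\rho(W^*)+U}{4Z_0}.$$

By Lemma 3, the returned policy satisfies

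$$H\chi\,\nu_\pi(h)\ge\rho(W^\pi)\ge\tfrac34\rho(W^*)-\tfrac14U-\tfrac2n\ge\tfrac13U-\tfrac2n.\qquad\square$$

## A.4 Analysis of cover update

**Proof of Lemma 5** Let $\bar\phi(s)=\sum_a\pi_x(a|s)\phi(s,a)$. Then $\nabla L(x)=\mathbb E_q[\bar\phi(s)-\phi(s,a)]$.

Fix $f$ with $\|f\|_\infty\le1$, and let $V_f$ be the value function of $\pi_x$ for the state reward $f$. Put $w=\sum_{s'}\mu(s')V_f(s')$. Then

$$\|w\|\le\sqrt dH,\qquad PV_f=\phi^Tw,\qquad V_f=f+\gamma\bar\phi^Tw .$$

Identity (4) is preserved by mixtures, so it holds for $(\nu,q)$. Integrating $V_f$ against it gives

$$\nu_x(f)=(1-\gamma)\rho(V_f)=\nu(V_f)-\gamma\,\mathbb E_q[\phi^Tw]=\nu(f)+\gamma\,\nabla L(x)^Tw .$$

Taking the supremum over $f$ proves the lemma. $\square$

**Proof of Lemma 6** The function $L$ is convex, nonnegative and $1$-smooth, with $L(0)=\log A$. Its stochastic gradients have norm at most $2$. Stage $k$ runs stochastic gradient descent with steps $1/(\lambda_kt)$ on

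$$L_k(x)=L(x)+\tfrac{\lambda_k}2\|x-m_k\|^2,$$

where $m_k$ is the current center. Let $x_k^*$ be the minimizer of $L_k$, and let $\hat x_k$ be the last iterate of the stage.

By induction, the iterates satisfy $\lambda_k\|x-m_k\|\le2$. So the stochastic gradients of $L_k$ have norm at most $4$. Let $a_t$ be the mean squared distance to $x_k^*$ after $t$ steps, conditionally on earlier stages. Strong convexity gives

$$a_t\le(1-2/t)\,a_{t-1}+16/(\lambda_kt)^2 .$$

Thus $a_1\le16/\lambda_k^2$, and induction gives $a_t\le16/(\lambda_k^2t)$. In particular, $\lambda_k\mathbb E\|\hat x_k-x_k^*\|\le4/\sqrt n$.

Up to a constant, $L_{k+1}(x)=L_k(x)+\frac{\lambda_k}2\|x-\hat x_k\|^2$. Comparing its values at $x_{k+1}^*$ and $x_k^*$ shows that $\|x^*_{k+1}-\hat x_k\|\le\|x^*_k-\hat x_k\|$. The optimality conditions $\nabla L(x_k^*)=\lambda_k(m_k-x_k^*)$ then give

$$\|\nabla L(x^*_{k+1})-\nabla L(x^*_k)\|=\lambda_k\|x_k^*+\hat x_k-2x^*_{k+1}\|\le3\lambda_k\|\hat x_k-x_k^*\| .$$

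The right side has expectation at most $12/\sqrt n$.

At the first stage, $\frac{\lambda_0}2\|x_0^*\|^2\le\log A$, so $\|\nabla L(x_0^*)\|\le\sqrt{2\log A/n}$. At the last stage $\lambda_\ell=1$, so smoothness gives $\mathbb E\|\nabla L(\hat x_\ell)-\nabla L(x_\ell^*)\|\le4/\sqrt n$. Summing these bounds proves the lemma. $\square$

## A.5 Attaining global optimality

**Proof of Theorem 1** For the analysis, run all $N$ exploration rounds, independently of $J$. This does not change the law of $\eta_J$. Let $U_i$ be the value of $U$ for the cover $\eta_i$.

*Accumulated cloning error.* Put $\delta_0=\sqrt dH(\sqrt{2\log A}+12\ell+4)/\sqrt n$. Lemmas 5 and 6 give

$$\mathbb E\big\|\,j\,\nu_{\eta_{j+1}}-(j-1)\nu_{\eta_j}-\nu_{\pi_j}\big\|_1\le j\delta_0 .$$

Telescoping, for every $i\le N$,

$$\mathbb E\Big\|(i-1)\nu_{\eta_i}-\sum_{j<i}\nu_{\pi_j}\Big\|_1\le N^2\delta_0 .$$

*The probe is small under earlier policies.* Define

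$$Y_i=\|u_i\|/\sqrt n+\sum_{j<i}\nu_{\pi_j}(h_i).$$

Let $f_i(s)$ be the expectation of $h_i(s)$ given the first $i-1$ rounds. Lemma 2 gives $\|f_i\|_\infty\le\sqrt{2\log2A}$ and $\nu_{\eta_i}(f_i)\le16d/\sqrt n$. Its proof also gives $\mathbb E\|u_i\|\le\sqrt d$. The measures $\nu_{\eta_i}$ and $\nu_{\pi_j}$ for $j<i$ are determined by those rounds. Hence

$$\mathbb EY_i\le\bar Y:=\frac{\sqrt d+16Nd}{\sqrt n}+N^2\delta_0\sqrt{2\log2A}=O\!\left(\frac{d^{5/2}H\ell^3\log(2A)}{\sqrt n}\right).\tag{6}$$

*Few rounds find a new direction.* For each state, choose $\varphi_i(s)\in\{\pm\phi(s,a)\}_a$ with $u_i^T\varphi_i(s)=h_i(s)$. Put

$$v_i=\nu_{\pi_i}(\varphi_i),\qquad G_i=I/n+\sum_{j<i}v_jv_j^T .$$

Then $\|v_i\|\le1$, $u_i^Tv_i=\nu_{\pi_i}(h_i)$ and $|u_i^Tv_j|\le\nu_{\pi_j}(h_i)$. The last inequality implies $\|u_i\|_{G_i}\le Y_i$, and therefore

$$\nu_{\pi_i}(h_i)\le Y_i\,\|v_i\|_{G_i^{-1}} .$$

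The determinant of $G_i$ never decreases, and it more than doubles whenever $\|v_i\|_{G_i^{-1}}>1$. Since $N<n$,

$$\det G_{N+1}/\det G_1\le(1+Nn)^d\le n^{2d}.$$

So at most $2d\ell=N/10$ rounds have $\|v_i\|_{G_i^{-1}}>1$.

*Conclusion.* Consider four events.

1. $\|v_J\|_{G_J^{-1}}\le1$, which fails with probability at most $0.1$.
2. $Y_J\le20\bar Y$, which fails with probability at most $0.05$.
3. The conclusion of Lemma 4 in round $J$, which fails with probability at most $0.1$.
4. The conclusion of Lemma 3 in the final call, which fails with probability at most $0.05$.

All four hold with probability at least $0.7$. The first three give $U_J\le60H\chi\bar Y+6/n$. We have $Z_0=O(H\ell)$ and $\chi=O(d^{3/2}H^3\ell^2)$, so the fourth gives

$$V^*-V(\hat\theta)\le\frac{2H}n+Z_0H^2U_J=O\!\left(\frac{d^4H^8\ell^6\log(2A)}{\sqrt n}\right).$$

The algorithm restarts at most $N(K+\ell+2)n$ times, and each restart is followed by at most $2H$ interactions in expectation. The memory and time bounds follow from Remark 1 and Lemma 7. Softmax sampling and maximization over actions need only a constant number of passes through the actions. $\square$

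## A.6 Failure of approximate Fisher matrices

**Proof of Theorem 2** We use states $x\in\mathbb R^p$ with $\|x\|\le1$, drawn independently from a finitely supported $\rho$ at every step. The actions are $a=\pm1$, and the reward is $\frac12+\frac12a\,w^Tx$ with $\|w\|\le1$. The features $(1/\sqrt2,\,ax/2)$ satisfy Assumption 1. Their constant coordinate does not affect the policy, so we omit its parameter. With $\mathsf s$ the logistic function,

$$\pi_\theta(+1|x)=\mathsf s(\theta^Tx),\qquad F(\theta)=\mathbb E[\mathsf s'(\theta^Tx)\,xx^T],\qquad\nabla V(\theta)=HF(\theta)w .$$

When $\mathbb E[xx^T]$ is invertible, the exact natural gradient is always $Hw$. Following it converges to $V^*$ if $\sum_t\beta_t=\infty$.

Let $(F,g)$ be the pair in the hypothesis. Put $v=D(F,g)$ and $z=F^{-1/2}g$. Choose an orthonormal basis $e_1,\dots,e_p$ such that $F^{1/2}v$ is a nonnegative multiple of $e_1$ and $z=z_1e_1+z_2e_2$ with $z_2\ge0$. If $v=0$, take $e_1=-z/\|z\|$. By hypothesis, $z_2>0$ or $z_1<0$. So some $k>0$ satisfies $z_1-kz_2<0$.

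Let $\xi=-k$ with probability $1/(1+k^2)$, and $\xi=1/k$ otherwise. Independently, let $\xi'$ be uniform on $\{\pm\sqrt{p-2}\,e_j:j\ge3\}$, with $\xi'=0$ if $p=2$. Then $y=e_1+\xi e_2+\xi'$ takes at most $4p$ values and satisfies $\mathbb E[yy^T]=I$. Set

$$x=\alpha F^{1/2}y,\qquad w=\alpha'F^{-1}g,$$

with $\alpha,\alpha'>0$ small enough to meet the norm bounds.

The number $v^Tx=\alpha\|F^{1/2}v\|$ is the same in every state. So on the ray $\{tv:t\ge0\}$, the matrix $F(\theta)$ is a positive multiple of $F$, and $\nabla V(\theta)$ is a positive multiple of $g$. Since $D$ is scale-free, induction shows that every $F_t$ is a positive multiple of $F$ and that (3) never leaves the ray.

Every policy on the ray plays $+1$ with probability at least $1/2$ in all states. When $\xi=-k$, we have $w^Tx=\alpha\alpha'(z_1-kz_2)<0$, so this action is strictly worse. Therefore

$$V^*-V(\theta_t)\ge\frac{H\alpha\alpha'(kz_2-z_1)}{2(1+k^2)}>0.\qquad\square$$

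# B Analysis for Finite Precision

Memory lower bounds usually count the bits carried from one interaction to the next. Theorem 1 also holds in that model.

**Theorem 3.** *Suppose the conditions of Theorem 1 hold and $n\ge H$. A variant of Algorithm 1 carries $O(d\log n)$ bits between interactions. It satisfies the same bound on interactions, and the same error bound with probability at least $2/3$.*

*Proof.* Round each stored coordinate randomly and without bias to a multiple of $n^{-6}$. Since $d<n$, this moves a vector by at most $n^{-5}$. Note that $n>N$ forces $n\ge256$.

In Fit, round the initial point, each iterate, and the feature vector awaiting its rollout. The running sum is stored exactly. Critic iterates have norm at most $2n$, and probes need no rollout. So each step is within $n^{-3}$ of the exact step. The exact step is $1$-Lipschitz, and the data do not depend on the iterates. The output is therefore within $n^{-2}$ of an exact run on the same data. Since $M\preceq2nI$, the bound $\mathbb Ez_k<14$ still holds.

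Let $\tilde h$ be computed from the rounded probe, and use $b=\min\{1,\chi(\tilde h+n^{-2})\}$. The exact probe satisfies $h\le\tilde h+n^{-2}\le h+2n^{-2}$. So Lemma 4 holds for the exact $h$ with an extra term $6H\chi/n^2$, which is absorbed in the final bound. Abort if a probe iterate has norm above $n^3$. By Chebyshev's inequality, this has total probability below $0.01$.

In NAC, set $\theta_{k+1}=nKH\log(A)\,\bar\omega_k$, so that only $\bar\omega_k$ needs to be stored. The softmax inequality in the proof of Lemma 3 is unchanged.

In Clone, round each iterate and store the centers exactly, which takes $\ell+1$ extra bits per coordinate. The iterates now satisfy $\lambda_k\|x-m_k\|\le2+n^{-2}$. Unbiased rounding adds at most $n^{-10}$ to the recursion for $a_t$. That recursion therefore holds with $25$ in place of $16$, which changes only the constants in Lemma 6.

All stored coordinates and counters have magnitude $n^{O(1)}$ and precision $n^{-O(1)}$, so each takes $O(\log n)$ bits. The proof of Theorem 1 now applies, with the exact probes used in the definitions of $Y_i$ and $v_i$. $\square$
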